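\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\begin{document}
\title{An Analysis of the Alpha-beta Algorithm\\ on Random Arrays of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the alternating min-max of an array of any dimension whose entries are
independent and identically distributed. We prove that, on average, alpha-beta
pruning reads fewer than $4.7$ times as many entries as the best possible
algorithm. For continuous distributions, as the shortest side $b$ of the array
tends to infinity, we find the optimal mean cost asymptotically, and we find the
limit of the worst ratio of the two costs as a function of $\lim(\log N)/b$, where
$N$ bounds the longest side. This function increases from $1$ to $2$.
\end{abstract}

\section{The Alpha-beta Algorithm}

Our subject is the number of entries that must be read in order to find
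$$
V=\max_{i_d}\,\min_{i_{d-1}}\,\max_{i_{d-2}}\cdots\;X_{i_d\dots i_1},
\qquad 1\le i_m\le n_m ,
$$
where $d\ge2$ and all $n_m\ge2$. A change of sign exchanges min and max, so nothing
is lost by starting with max. For $d=2$ this is the min-max of a matrix, and
Cis{\l}o [1] calculated the mean number of entries read by the pruning algorithm
in that case.

We picture the array as a tree. The entries are the leaves, on level $0$. A node on
level $m$ has $n_m$ children, and its value is the maximum or the minimum of their
values. Here is an example with $d=3$:
$$
\max\Big\{\min\big\{\max\{{\bf 5},3\},\,\max\{7,\underline{2}\}\big\},\
\min\big\{\max\{1,4\},\,\max\{\underline{8},\underline{6}\}\big\}\Big\}=5 .
$$
Going from left to right, one can skip the three underlined entries. In general
this is done by the following procedure, called at the root with the window
$(-\infty,+\infty)$.

\begin{verbatim}
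SEARCH(v, alpha, beta)
    IF v is a leaf THEN RETURN its entry
    FOR each child w of v, from left to right
        t = SEARCH(w, alpha, beta)
        IF v is a max node THEN alpha = max(alpha, t)
                           ELSE beta  = min(beta, t)
        IF alpha >= beta THEN BREAK
    IF v is a max node THEN RETURN alpha ELSE RETURN beta
\end{verbatim}

If the value of the node lies inside the window, the procedure returns it.
Otherwise it returns a number lying on the same side of the window as the value
[2].

The classical analysis concerns trees with the same degree $b$ on every level. It
began with Fuller, Gaschnig and Gillogly [3] and with Knuth and Moore [2], who
found the order $b^2/\log b$ of the mean cost for $d=2$. Baudet [4] expressed the
mean cost for any $d$ as an integral. Pearl [5] showed that, for fixed $b$ and
continuously distributed entries, it grows like $R_b^{\,d}$, where
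\begin{equation}\label{Rb}
R_b=\frac{\xi}{1-\xi},\qquad \xi^b=1-\xi,\quad 0<\xi<1 .
\end{equation}
By a theorem of Tarsi [6], no algorithm has a smaller rate of growth. Roizen and
Pearl [7] found the same rate for the best-first algorithm SSS*, and compared the
two costs numerically. A rate of growth does not tell us what factor can be saved
by a better algorithm, or how this factor depends on the degrees. The importance
of such factors was recently stressed, for a model with dependent entries, by
Boige, Boumaza and Scherrer [8].

We show that for independent, identically distributed entries this factor is less
than $4.7$, whatever the depth, the degrees and the distribution (Theorem 1). For
continuous distributions and large degrees we find the asymptotic cost of the best
algorithm (Theorem 2) and the sharp bound for the factor (Theorem 3). In
particular, when all degrees equal $b\to\infty$, both costs are
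$(1+o(1))\,bR_b^{\,d-1}$, uniformly in $d$. The theorems are collected in
Section 5.

\section{Two models}

In the \emph{general model} the entries are independent real random variables with
a common distribution function $\Phi$. Ties are allowed, so this covers entries
drawn from a finite set, a case mentioned but not analyzed in [1]. Let $S$ be the
closure of the range of $\Phi$. It contains $0$ and $1$.

We write $M$ for the mean number of entries read by alpha-beta. We write $M^*$ for
the infimum of the same mean over all algorithms. An algorithm may know $\Phi$,
use random choices, and read the entries in any adaptive order. It may stop only
when the entries read determine $V$, whatever real numbers stand in the other
places. Clearly $M^*\le M$.

In the \emph{continuous model} $\Phi$ is continuous, and $S=[0,1]$. The condition
for stopping depends only on the relative order of the entries. So in this model we
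may, and shall, take the entries uniform on $[0,1]$.

\section{Recursion}

Let $F_m(x)$ be the probability that a node on level $m$ has value at most $z$,
where $x=\Phi(z)$. Then $F_0(x)=x$, and
$$
F_m=F_{m-1}^{\,n_m}\ \text{ on a max level},\qquad
1-F_m=(1-F_{m-1})^{n_m}\ \text{ on a min level}.
$$
These polynomials are increasing bijections of $[0,1]$. We put $F=F_d$. Let
$p_m=1-F_{m-1}$ on a max level and $p_m=F_{m-1}$ on a min level, and let
$p_{d+1}=F$. Then
\begin{equation}\label{rec}
p_{m+1}=(1-p_m)^{n_m},\qquad
c_m:=\sum_{i=1}^{n_m}(1-p_m)^{i-1}=\frac{1-p_{m+1}}{p_m}.
\end{equation}
Define
$$
A=\prod_{\text{max levels}}c_m,\qquad B=\prod_{\text{min levels}}c_m,\qquad
T=AB,\qquad \widehat T=\max_{x\in S}T(x).
$$
The function $A$ increases with $x$, and $B$ decreases. The number $T(x)$ is the
area of the rectangle
$$
Q(x)=[0,A(x)]\times[0,B(x)].
$$
We first put two known facts in the form we need.

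\subsection{The cost of a test}

To \emph{test} whether $V\le z$, we test the children of each node recursively from
left to right, and stop as soon as the answer for that node is known. The $i$-th
child of a visited node on level $m$ is reached with probability $(1-p_m)^{i-1}$,
independently of its own subtree. So the mean cost of the test is $T(\Phi(z))$.

Tarsi's theorem [6] says the following. Consider an AND-OR tree in which all leaves
have the same depth and the degree depends only on the level. If the leaves are
independent bits with a common mean in $(0,1)$, the left-to-right test has the
least mean cost among all algorithms. (This also follows from Theorem 3.1 and
Section 3.5 of [9].)

An algorithm for $V$ gives a randomized algorithm for this Boolean problem: on
reading a bit, we draw the entry from its conditional distribution. Hence
$M^*\ge T(x)$ whenever $x=\Phi(z)\in(0,1)$, and by continuity for all
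$x\in S\cap(0,1)$.

The same inequality holds at the endpoints, as in [2]. To bound a node from above,
one must bound all its children if it is a max node, and at least one child if it
is a min node. At the root this takes at least $\prod_{\rm max}n_m=T(1)$ entries.
Likewise, a lower bound takes at least $T(0)$ entries. Therefore
\begin{equation}\label{lower}
M^*\ge\widehat T .
\end{equation}

\subsection{The cost of alpha-beta}

Take the leaf $(i_d,\dots,i_1)$, and consider the left siblings of the nodes on its
path to the root. Let $\alpha$ be the largest value among those whose parent is a
max node, and $\beta$ the smallest value among those whose parent is a min node. An
empty maximum is $-\infty$ and an empty minimum is $+\infty$. Induction along the
path shows that SEARCH, started with a window $(y,z)$, reads this leaf exactly when
$$
\max(\alpha,y)<\min(\beta,z).
$$
This is the criterion of [3,4]. The variables $\alpha$ and $\beta$ are independent,
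and at $x=\Phi(w)$ we have
$$
\Pr(\alpha\le w)=\prod_{\rm max}(1-p_m)^{i_m-1},\qquad
\Pr(\beta>w)=\prod_{\rm min}(1-p_m)^{i_m-1}.
$$
Summed over their indices, these products give $A(x)$ and $B(x)$. So in the
continuous model the mean cost with the window $(y,z)\subseteq[0,1]$ is
\begin{equation}\label{window}
M(y,z)=A(y)B(y)+\int_y^zB\,dA=\operatorname{area}\bigcup_{y\le x\le z}Q(x).
\end{equation}
For $M=M(0,1)$ this is Baudet's formula, and for $d=2$ it gives the mean found in
[1].

In the general model the same summation gives $M=\int B(\Phi(w))\,dA(\Phi(w))$,
where the measure has mass $A(0)=1$ at $w=-\infty$. Thus
$M=\int_0^{A(1)}B(\Phi(w_a))\,da$, where $w_a$ is the least
$w\in[-\infty,\infty)$ with $A(\Phi(w))\ge a$. For all but countably many $a$, the
number $\Phi(w_a)$ is the least $x\in S$ with $A(x)\ge a$. Hence
\begin{equation}\label{area}
M=\operatorname{area}\bigcup_{x\in S}Q(x).
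\end{equation}

\subsection{Two monotone functions}

By (\ref{lower}) and (\ref{area}), we have to compare a union of rectangles with
the largest of them. Our main tool is the following fact, valid for any number of
levels and either kind of root:
\begin{equation}\label{mono}
\frac{A^2B}{F}\ \text{ decreases on }(0,1],\qquad
\frac{AB^2}{1-F}\ \text{ increases on }[0,1).
\end{equation}

For a single leaf the two functions are $1/x$ and $1/(1-x)$. Now put a max level of
degree $n$ on top of a tree whose value has distribution function $G$. Then $B$ is
unchanged, $F=G^n$, and $A$ is multiplied by $c=(1-G^n)/(1-G)$. The second function
in (\ref{mono}) does not change. The first is multiplied by
$$
\frac{c^2}{G^{\,n-1}}=\Big(\sum_{j=0}^{n-1}G^{\,j-(n-1)/2}\Big)^2 .
$$
This factor decreases, because the terms $j$ and $n-1-j$ add up to an expression
$G^r+G^{-r}$, which decreases for $G\in(0,1]$. For a min level we exchange $A$ with
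$B$, $F$ with $1-F$, and $x$ with $1-x$. This proves (\ref{mono}).

Dividing the two functions, we also see that
\begin{equation}\label{odds}
\frac AB\cdot\frac{1-F}{F}\ \text{ decreases on }(0,1).
\end{equation}

Let $0<y<1$. For $x\ge y$, (\ref{mono}) gives
$B(x)\le A(y)T(y)/\big(F(y)A(x)^2\big)$. We integrate this with respect to $A(x)$,
and argue symmetrically for $x\le y$. The result is
\begin{equation}\label{tails}
M(y,1)\le T(y)\Big(1+\frac1{F(y)}\Big),\qquad
M(0,y)\le T(y)\Big(1+\frac1{1-F(y)}\Big).
\end{equation}

\section{Calculations}

\subsection{Arbitrary degrees}

We begin with the general model. Let $x_-$ be the largest point of $S$ with
$F\le1/2$, and $x_+$ the smallest point of $S$ with $F\ge1/2$. A subscript $\pm$
denotes the value of a function at $x_\pm$. Put
$$
u=\frac{F_-}{1-F_-},\qquad v=\frac{1-F_+}{F_+},\qquad 0\le u,v\le1 .
$$
We cover the union in (\ref{area}) by three parts.

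The first part is $Q(x_-)\cup Q(x_+)$. Its area is
$$
T_-+\Big(1-\frac{A_-}{A_+}\Big)T_+=T_++\Big(1-\frac{B_+}{B_-}\Big)T_- .
$$
We have $(A_-/A_+)(B_+/B_-)\ge uv$, by (\ref{odds}) if $uv>0$ and trivially
otherwise. So one of the two ratios lies in $[\sqrt{uv},1]$, and the area is at
most $(2-\sqrt{uv})\,\widehat T$.

The second part consists of the points $(a,w)$ of the union with $a>A_+$. Such a
point lies in some $Q(x)$ with $x\in S$ and $x>x_+$. Hence $aw\le\widehat T$, and by
(\ref{mono})
$$
a^2w\le A_+^2B_+/F_+\le(1+v)A_+\widehat T .
$$
The area of this part is therefore at most
$$
\widehat T\int_{A_+}^\infty\min\Big(\frac1a,\frac{(1+v)A_+}{a^2}\Big)\,da
=\big(1+\log(1+v)\big)\,\widehat T .
$$

The third part consists of the points with $w>B_-$. By symmetry its area is at most
$(1+\log(1+u))\,\widehat T$.

Nothing else remains, since $S$ has no points strictly between $x_-$ and $x_+$.
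Consequently
\begin{equation}\label{upper}
M\le\big(4+\log(1+u)+\log(1+v)-\sqrt{uv}\,\big)\,\widehat T .
\end{equation}

\subsection{Large degrees: the best algorithm}

In the rest of Section 4 we use the continuous model and assume that all
$n_m\ge b$, where $b$ exceeds a sufficiently large absolute constant. We put
$$
\delta=\frac{\log\log b}{\log b}.
$$
All constants in the symbols $O(\cdot)$ are absolute.

Write $n=n_d$. A tilde marks the quantities belonging to one of the $n$ subtrees
below the root. Thus $A=c_d\tilde A$, $B=\tilde B$ and $\tilde F=1-p_d$. Let $P$ be
the value of $n\tilde T$ at the point where $p_d=1/n$. Running (\ref{rec})
backwards gives
\begin{equation}\label{P}
P=n_d\prod_{m=1}^{d-1}\frac{1-\pi_{m+1}}{\pi_m},\qquad
\pi_d=\frac1{n_d},\quad \pi_m=1-\pi_{m+1}^{1/n_m}.
\end{equation}
We claim that, on the interval of $x$ where $1/\log b\le np_d\le\log b$,
\begin{equation}\label{slow}
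n\tilde T(x)=(1+O(\delta))P,\qquad
\frac{c_{d-1}(x)}{n_{d-1}}=O\Big(\frac1{\log b}\Big).
\end{equation}

Indeed, $\eta=-\log p_d$ runs through an interval of length $2\log\log b$, and
$\eta\ge\frac12\log b$. Put $l=n_{d-1}$ and $H=p_{d-1}=F_{d-2}=1-e^{-\eta/l}$. Then
$$
\frac{d}{d\eta}\log\frac H{1-H}=\frac1{lH}\le\frac1l+\frac1\eta
=O\Big(\frac1{\log b}\Big).
$$
Since $c_{d-1}\le1/H$, the second claim follows. We also see that $\log(H/(1-H))$
varies by $O(\delta)$. Apply (\ref{odds}) to the tree formed by the lowest $d-2$
levels. For that tree $\log A-\log B$ increases by $O(\delta)$. Both $\log A$ and
$-\log B$ are nondecreasing, so each of them varies by $O(\delta)$. The logarithm
of the remaining factor $c_{d-1}=(1-p_d)/H$ also varies by $O(\delta)$. This proves
(\ref{slow}).

At the point where $np_d=1/\log b$ we have $c_d\ge n(1-p_d)^n\ge n(1-1/\log b)$. So
(\ref{lower}) and (\ref{slow}) give
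\begin{equation}\label{optlow}
M^*\ge(1-O(\delta))P .
\end{equation}

From now on let $x_0$ be the point where $np_d=\frac12\log b$. By (\ref{tails}),
(\ref{rec}) and (\ref{slow}),
\begin{equation}\label{left}
M(0,x_0)\le\frac{2T(x_0)}{1-F(x_0)}=\frac{2\tilde T(x_0)}{p_d(x_0)}=O(\delta)P .
\end{equation}
Applying (\ref{tails}) to a subtree, we also get
\begin{equation}\label{two}
\tilde M(x_0,1)\le(2+O(\delta))\,\tilde T(x_0).
\end{equation}

Consider the following algorithm. The idea of testing a subtree before evaluating
it comes from Pearl's SCOUT [10].
\begin{enumerate}
\item Test each of the $n$ subtrees against $x_0$.
\item Evaluate each subtree whose value exceeds $x_0$ by SEARCH with the window
$(x_0,\infty)$, and return the largest result.
\item If there is no such subtree, run SEARCH at the root with the window
$(-\infty,x_0)$, and return the smaller of its result and $x_0$.
\end{enumerate}
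The mean cost of step 1 is $n\tilde T(x_0)=(1+O(\delta))P$. The mean cost of step 3
is at most $M(0,x_0)=O(\delta)P$.

For step 2, take a leaf below the $i$-th of the $l$ children of the root of a
subtree. Whether SEARCH would read this leaf depends only on the first $i$
children. The root of the subtree is a min node, so step 2 is applied to it only if
the last $l-i$ children exceed $x_0$. This is an independent event, of probability
$(1-H(x_0))^{l-i}$. Hence the mean cost for one subtree is bounded by the formula
(\ref{window}) for $\tilde M(x_0,1)$, with the factor $c_{d-1}(x)$ of $\tilde B$
replaced by
$$
\sum_{i=1}^l(1-H(x))^{i-1}(1-H(x_0))^{l-i}\le c_{d-1}(x)\,\frac{c_{d-1}(x_0)}{l}.
$$
Here we used Chebyshev's inequality for two oppositely ordered sequences. By
(\ref{slow}) and (\ref{two}), the mean cost of step 2 is
$O(1/\log b)\,n\tilde M(x_0,1)=O(\delta)P$. Together with (\ref{optlow}) this gives
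\begin{equation}\label{opt}
M^*=(1+O(\delta))P .
\end{equation}

\subsection{Large degrees: alpha-beta}

We need the functions
$$
g(s)=\frac{1-e^{-s}}s,\qquad h(s)=\frac{e^s-1}s,\qquad
\lambda(s)=-\frac{g'(s)}{g(s)}=\frac1s-\frac1{e^s-1},
$$
extended to $s=0$ by continuity, and
\begin{equation}\label{rho}
\rho(t)=\frac1{h(t)-1}\int_0^th(s)\,ds .
\end{equation}
The function $g(s)=\int_0^1e^{-sy}dy$ is strictly log-convex, so $\lambda$
decreases from $\lambda(0)=1/2$. Also $\lambda(s)\le1/s$. Let $\Lambda(t)$ be the
average of $\lambda$ over $[0,t]$ with weight $h$. It is decreasing too. From
$h'=(1-\lambda)h$ we get
$$
\rho(t)=\frac1{1-\Lambda(t)} .
$$
Since $h'/h\ge1/2$, the interval $[0,t/2]$ carries at most the fraction $e^{-t/4}$
of the weight. Hence $\Lambda(t)=O(1/t)$. Thus $\rho$ decreases from $\rho(0)=2$ to
$\rho(\infty)=1$, with $\rho(t)=2-O(t)$ and $\rho(t)=1+O(1/t)$.

Assume now that $b\le n_m\le N$ for all $m$, and define $q$ and $t$ by
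\begin{equation}\label{t}
q=N^{-1/(b-1)},\qquad e^{-t}=1-q .
\end{equation}
We shall improve (\ref{two}) to
\begin{equation}\label{goal}
\tilde M(x_0,1)\le(\rho(t)+O(\delta))\,\tilde T(x_0).
\end{equation}
If $q<\delta$, then $\rho(t)=2-O(\delta)$ and (\ref{two}) is enough. So let
$q\ge\delta$.

\medskip\noindent\emph{The probabilities at $x_0$.}
We have
\begin{equation}\label{orbit}
q^b\le p_m(x_0)\le1-q\qquad(1\le m\le d).
\end{equation}
For $m=d$ this holds because $q^b=q/N\le 1/n$ and
$1-q\ge1-b^{-1/b}\ge(\log b)/(2b)$. If it holds for $m+1$, then (\ref{rec}) gives
$1-p_m\ge p_{m+1}^{1/b}\ge q$ and $p_m\ge(1-p_{m+1})/n_m\ge q/N$.

\medskip\noindent\emph{One pair of levels.}
Take a max level $m\le d-2$ together with the min level $m+1$. Write $k=n_m$,
$l=n_{m+1}$ and $\tau_m=c_mc_{m+1}$. We use the variable $s=-\log F_m(x)$. As $x$
goes from $x_0$ to $1$, it decreases from some $s_0$ to $0$, and $s_0\ge t$ by
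(\ref{orbit}). In this variable
\begin{equation}\label{pair}
c_m=\frac{k\,g(s)}{g(s/k)},\qquad c_{m+1}=e^s\big(1-(1-e^{-s})^l\big).
\end{equation}
Let $Z$ count the successes in $l$ independent trials, each of probability
$e^{-s}$. Differentiation gives
$$
\mu:=-\frac{d\log c_m}{ds}=\lambda(s)-\frac{\lambda(s/k)}k\le\lambda(s),\qquad
\kappa:=\frac{d\log c_{m+1}}{ds}=\frac{\Pr(Z\ge2)}{\Pr(Z\ge1)} .
$$
Put $\theta=\Lambda(t)+\delta$, so that $\theta\le 2/3$. We claim that, for
$0\le s\le s_0$,
\begin{equation}\label{claim}
\kappa(s)\ge\mu(s),\qquad \int_s^{s_0}\tau_m\,(\mu-\theta\kappa)\le0 .
\end{equation}
Let $\bar s=\frac12\log b$. We treat the two sides of $\bar s$ separately.

Suppose that $\bar s\le s\le s_0$. Then $\mu\le2/\log b$. By (\ref{orbit}),
$$
\Pr(Z\ge1)=F_{m+1}(x)\ge F_{m+1}(x_0)=1-p_{m+2}(x_0)\ge q .
$$
Divide the trials into two groups of size at least $l/3$. Each group contains a
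success with probability at least $\Pr(Z\ge1)/3$, so $\kappa\ge q/9$. If $q\ge1/2$,
then $\theta q\ge\delta/2$. If $q<1/2$, then $t<\log2$ and
$\theta q\ge\Lambda(\log2)\,\delta$. Since $\delta\log b\to\infty$, in both cases
$\theta\kappa\ge\mu$ for large $b$. So in this range $\kappa\ge\mu$, and the
integrand in (\ref{claim}) is nonpositive.

Suppose that $s\le s'=\min(s_0,\bar s)$. Then $e^{-s}\ge b^{-1/2}$, and since
$l\ge b$,
$$
l(1-e^{-s})^{l-1}\le l\,e^{-(l-1)/\sqrt b}=O(1/b).
$$
Hence $\kappa=1-O(1/b)>1/2\ge\mu$, and $\tau_m=kh(s)\big(1+O((\log b)/b)\big)$. As
$\lambda$ decreases, its average with weight $h$ over $[s,s']$ is at most
$\Lambda(s')$. Moreover,
$$
\Lambda(s')\le\max\big(\Lambda(t),\Lambda(\bar s)\big)\le\Lambda(t)+O(1/\log b).
$$
It follows that
$$
\int_s^{s'}\tau_m\,(\mu-\theta\kappa)
\le k\,\big(O(1/\log b)-\delta\big)\int_s^{s'}h\le0 .
$$
This proves (\ref{claim}).

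We return to the variable $x$, and put $\nu=\theta/(1-\theta)$. The two parts of
(\ref{claim}) say that $\tau_m$ is nonincreasing on $[x_0,1]$, and that on this
interval
$$
E_m(x):=\int_{x_0}^x\big(c_{m+1}\,dc_m+\nu\,d\tau_m\big)
=(1+\nu)\int_s^{s_0}\tau_m\,(\mu-\theta\kappa)\le0 .
$$

\medskip\noindent\emph{All pairs together.}
The function $\tilde T$ is the product of the $\tau_m$ over the max levels
$m\le d-2$, times the decreasing factor $c_1$ if level $1$ is a min level. So every
$W_m=\tilde T/\tau_m$ is positive and nonincreasing on $[x_0,1]$, and
$d\tilde T\le\sum_mW_m\,d\tau_m$. An integration by parts, of the kind used for the
Gittins index [11], gives
$$
\int_{x_0}^1W_m\,dE_m=W_m(1)E_m(1)-\int_{x_0}^1E_m\,dW_m\le0 .
$$
Summing over $m$, we obtain
$$
\int_{x_0}^1\tilde B\,d\tilde A=\sum_m\int_{x_0}^1W_m\,c_{m+1}\,dc_m
\le-\nu\sum_m\int_{x_0}^1W_m\,d\tau_m\le\nu\,\tilde T(x_0).
$$
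Now $1+\nu=1/(1-\theta)=\rho(t)+O(\delta)$, so (\ref{goal}) follows from
(\ref{window}).

Finally, $M\le M(0,x_0)+M(x_0,1)$, and $M(x_0,1)\le n\tilde M(x_0,1)$ because
$c_d\le n$. From (\ref{left}), (\ref{goal}) and (\ref{slow}) we conclude that
\begin{equation}\label{ab}
M\le(\rho(t)+O(\delta))P .
\end{equation}

\subsection{The worst arrays}

Fix $0<\gamma<\infty$ and an integer $D\ge1$. In this subsection $t$ is the fixed
number given by $e^{-t}+e^{-\gamma}=1$. Take $d=2D+1$ and
$$
(n_1,\dots,n_d)=(k,b,k,b,\dots,k),\qquad k=\lceil e^{\gamma b}\rceil ,
$$
and let $b\to\infty$. The odd levels are max levels. The variables
$s_i=-\log F_{2i-1}(x)$, $1\le i\le D+1$, satisfy
$$
s_{i+1}=\Psi(s_i),\qquad\Psi(s)=-k\log\big(1-(1-e^{-s})^b\big).
$$
The function $\Psi$ is increasing. Its value tends to $0$ at any fixed $s<t$, and
to $\infty$ at any fixed $s>t$. From this and (\ref{pair}) we get three rules.
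\begin{itemize}
\item If $s_{i+1}$ has a finite positive limit, then $s_i\to t$.
\item If $s_i$ has a limit less than $t$, then $s_{i+1}\to0$.
\item If $s_i\to s<\infty$, then $c_{2i-1}/k\to g(s)$ and, for $i\le D$,
$c_{2i}\to e^s$.
\end{itemize}

At the point where $p_d=1/k$ we have $s_{D+1}\to1$, so $s_i\to t$ for all $i\le D$.
Hence
$$
P/k^{D+1}\to h(t)^D .
$$

Next fix $1\le j\le D$ and $0<\sigma<t$, and choose $x$ so that $s_j=\sigma$. Then
$s_i\to t$ for $i<j$ and $s_i\to0$ for $i>j$. Therefore
$$
A(x)/k^{D+1}\to g(t)^{j-1}g(\sigma),\qquad B(x)\to e^{(j-1)t+\sigma}.
$$
Consider the horizontal section of the union (\ref{area}) at height
$e^{(j-1)t+\sigma}$. Using these limits with slightly larger values of $\sigma$, we
see that its length, divided by $k^{D+1}$, has lower limit at least
$g(t)^{j-1}g(\sigma)$. Below height $1$ we have the rectangle $Q(1)$, of area
$k^{D+1}$. Fatou's lemma now gives
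$$
\liminf\frac M{k^{D+1}}\ge1+\sum_{j=1}^Dh(t)^{j-1}\int_0^th(\sigma)\,d\sigma
=1+\rho(t)\big(h(t)^D-1\big).
$$
By (\ref{opt}), for these arrays
\begin{equation}\label{worst}
\liminf_{b\to\infty}\frac M{M^*}\ge\rho(t)-\frac{\rho(t)-1}{h(t)^D}>1 .
\end{equation}

\section{Results}

Our first result holds without any restriction on the sides of the array.

\begin{theorem}
For every $d\ge2$, all $n_1,\dots,n_d\ge2$, and independent entries with any common
distribution,
$$
\widehat T\le M^*\le M\le(4+\log2)\,\widehat T .
$$
In particular $M<4.7\,M^*$. For a continuous distribution, $4+\log2$ may be
replaced by $3+2\log2<4.39$.
\end{theorem}

\begin{proof}
We use (\ref{lower}) and (\ref{upper}). In (\ref{upper}) the smaller logarithm is
at most $\min(u,v)\le\sqrt{uv}$, and the larger is at most $\log2$. In the
continuous model $u=v=1$.
\end{proof}

The next two theorems concern large degrees. Their error terms are uniform in the
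depth and in the degrees.

\begin{theorem}
In the continuous model, let all $n_m\ge b$, and let $P$ be the product
{\rm(\ref{P})}. Then, as $b\to\infty$,
$$
M^*=\Big(1+O\Big(\frac{\log\log b}{\log b}\Big)\Big)P .
$$
The mean cost of the algorithm of Section 4.2 satisfies the same estimate.
\end{theorem}

\begin{proof}
This was shown in the derivation of (\ref{opt}).
\end{proof}

\begin{theorem}
In the continuous model, let $\omega(b,N)$ be the supremum of $M/M^*$ over all
$d\ge2$ and all degrees with $b\le n_m\le N$. Let $t$ be given by {\rm(\ref{t})}
and $\rho$ by {\rm(\ref{rho})}. Then, as $b\to\infty$, uniformly in $N\ge b$,
$$
\omega(b,N)\le\rho(t)+O\Big(\frac{\log\log b}{\log b}\Big).
$$
If $b\to\infty$ and $(\log N)/b\to\gamma\in[0,\infty]$, then
$$
\omega(b,N)\longrightarrow\Omega(\gamma):=\rho\big(-\log(1-e^{-\gamma})\big).
$$
The function $\Omega$ increases strictly from $\Omega(0)=1$ to $\Omega(\infty)=2$.
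\end{theorem}

\begin{proof}
The inequality follows from (\ref{ab}) and (\ref{opt}). It gives
$\limsup\omega\le\Omega(\gamma)$, because $\rho$ is continuous on $[0,\infty]$.
Since $\omega\ge1$, this settles the case $\gamma=0$. If $\gamma>0$, take
$0<\gamma'<\gamma$. For large $b$ the arrays of Section 4.4 with parameter
$\gamma'$ have all their degrees in $[b,N]$. We apply (\ref{worst}), let
$D\to\infty$, and then let $\gamma'\to\gamma$. The monotonicity of $\rho$ was shown
in Section 4.3.
\end{proof}

Thus, as $b\to\infty$, alpha-beta is optimal up to a factor $1+o(1)$ on all arrays
with sides in $[b,N]$ if and only if $\log N=o(b)$. By (\ref{worst}) with $D=1$,
this condition is necessary already in dimension three. Some values of the limit
are
$$
\Omega(0.01)\approx1.37,\qquad\Omega(0.1)\approx1.63,\qquad\Omega(1)\approx1.92 .
$$

Two special cases of the continuous model have simple closed forms.

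\medskip\noindent\emph{Equal degrees.}
Let all $n_m=b$, and let $\xi$ be as in (\ref{Rb}). The number $p=1-\xi$ solves
$p=(1-p)^b$, and so $1\le bp\le\log b$ for $b\ge4$. At the point where $p_d=p$, all
$p_m$ equal $p$ and all $c_m$ equal $R_b$. By (\ref{slow}),
$P=(1+O(\delta))\,bR_b^{\,d-1}$. For $N=b$ we have $t\ge\log((b-1)/\log b)$, so
$\rho(t)=1+O(1/\log b)$. Therefore, as $b\to\infty$, both $M$ and $M^*$ are equal
to
$$
\Big(1+O\Big(\frac{\log\log b}{\log b}\Big)\Big)\,b\,R_b^{\,d-1},
\qquad\text{uniformly in }d\ge2 .
$$

\medskip\noindent\emph{Matrices.}
Let $d=2$, with $n$ rows of length $k$, and let $b=\min(n,k)$. Here $\tilde A=1$,
so $\tilde M(x_0,1)=\tilde T(x_0)$, and (\ref{ab}) holds with $1$ in place of
$\rho(t)$. Hence, as $b\to\infty$, both $M$ and $M^*$ are equal to
$$
\Big(1+O\Big(\frac{\log\log b}{\log b}\Big)\Big)\,\frac{n-1}{1-n^{-1/k}},
$$
whatever the relation between $n$ and $k$. For $\log n=o(k)$ this agrees, to first
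order, with the approximation $n/2+k(n/\log n+n/\log^2n)$ proposed in [1]. That
approximation cannot remain valid for fixed $k$ and $n\to\infty$, since $M\ge n$.

\medskip
We have not determined the best constant $C$ for which $M\le CM^*$ holds for all
arrays and all distributions. Theorems 1 and 3 show that $2\le C\le4+\log2$.

\end{document}
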